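# A quasi-polynomial full Nesterov–Todd step algorithm for strict semidefinite feasibility with a relative margin

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of infeasible interior-point methods grow linearly with the logarithm of the size of a solution, and in semidefinite optimization this logarithm can be exponential in the input length. We show that the exponential cost can be avoided when only relative accuracy is required. Suppose that a subspace of symmetric $n\times n$ matrices contains a matrix $Z\succ0$ whose correlation matrix has smallest eigenvalue at least $\sigma$ and whose diagonal entries differ by factors of at most $4^L$. Given $\sigma$ and $L$, our algorithm finds a positive definite element of the subspace in $(n\log L)^{O(\log n)}\log(2/\sigma)$ full Nesterov–Todd steps. For rational data no bound $L$ is needed. In deterministic quasi-polynomial time on a Turing machine, the algorithm either solves a strict linear matrix inequality, or concludes that it is unsolvable after the diagonal entries of the data are multiplied by $1-\sigma$. The method searches over diagonal starting points with a recursion adapted from mean-payoff games.

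**Keywords** Semidefinite optimization · Infeasible interior-point method · Full Nesterov–Todd step · Kernel function · Quasi-polynomial complexity

## 1 Introduction

Infeasible interior-point methods (IIPMs) for semidefinite optimization (SDO) usually start from $\zeta I$, where $\zeta$ bounds the size of a solution. Roos [19] introduced the full-step IIPM for linear optimization (LO), and Mansouri and Roos [11] carried it over to SDO. Wang, Liu and Bi [23] simplified its analysis by means of the kernel function
$$\psi(t)=(t-1)^2, \tag{1}$$
which induces Darvay's direction [6, 22]. They proposed as a next step to design a large-update method based on this kernel.

These algorithms have bounds proportional to $\log\zeta$. A similar factor occurs for the ellipsoid method [8], for other interior-point methods [7, 18], and for projection and rescaling methods [4, 10, 16]. In LO the factor is polynomial in the input length. In SDO it can be exponential, because all solutions may be doubly exponentially large. Pataki and Touzov [15] explain how such solutions arise, and O'Donnell [12] discusses the consequences for sum-of-squares proofs. The general exact algorithms are exponential as well [17], and exact feasibility is at least as hard as comparing numbers given by arithmetic circuits [20].

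We ask whether large solutions are by themselves a reason for exponential running time. For $Z\succ0$, let $\sigma(Z)$ be the smallest eigenvalue of $Z$ after it is scaled symmetrically to unit diagonal. We call this number the *relative margin*. Our main result, Theorem 5.2, is the following.

*Let rational symmetric $n\times n$ matrices $A_1,\dots,A_m$ and a rational $\sigma\in(0,1)$ have total bit size $s$. In $s^{O(\log n)}$ bit operations one can either find a succinctly represented $y$ with $\sum y_iA_i\succ0$, or conclude that no solution has relative margin at least $\sigma$.*

No bound on $y$ is assumed, and $\sigma$ may be exponentially small. We know of no earlier subexponential bound for this task, even for $\sigma=1/2$.

Two earlier results are close. Allamigeon, Gaubert and Skomra [2] reduce *generic nonarchimedean* semidefinite feasibility to stochastic games; we treat ordinary data without a genericity assumption. The preprint [24] decides feasibility exactly in expected polynomial time after low-order bits of every entry are randomized; our guarantee is deterministic, and the relative perturbation behind it preserves zeros and orders of magnitude. For LO, the dependence on the magnitudes of the data has been reduced by different means in [1, 5, 21].

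We do not claim the combinatorial recursion of Sect. 5.1 as new. Its two monotone passes and its reweighting rule are adapted, from memory, from a quasi-polynomial algorithm for mean-payoff games that we attribute to [13]. That algorithm continues work on parity games [3, 14]. We prove the version we need in full and use no result of [13]. Our contribution is to make the recursion work for a matrix inequality. A short run of the IIPM supplies the information that it requires, and a pigeonhole argument makes the approximate information from different runs consistent.

Section 2 introduces the relative margin. Section 3 describes the full Nesterov–Todd (NT) steps and the algorithm. Section 4 studies the test that the algorithm applies to a starting point, and Sect. 5 derives the complexity bounds. An example and concluding remarks follow in Sects. 6 and 7.

We write $\mathcal S^n$ for the symmetric matrices of order $n\ge2$, with the trace inner product and the Frobenius norm $\|\cdot\|$. The diagonal part of $Z$ is $\Delta(Z)$, the diagonal matrix with diagonal $d$ is $\operatorname{Diag}d$, and $e$ is the all-one vector. Products, powers and inequalities of vectors are componentwise, and $\log=\log_2$. For $g,\alpha\in\mathbb R^n$, $r\ge0$ and an index set $T$, put
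$$T_r(g)=\{i:\ g_i\ge\max g-r\},\qquad \alpha(T)=\sum_{i\in T}\alpha_i .$$

## 2 Preliminaries

### 2.1 The relative margin

Let $\mathcal L\subseteq\mathcal S^n$ be the span of $A_1,\dots,A_m$. We look for a positive definite element of $\mathcal L$. Inhomogeneous problems are treated in Corollary 5.1. For $Z\succ0$,
$$\sigma(Z)=\lambda_{\min}\big(\Delta(Z)^{-1/2}Z\Delta(Z)^{-1/2}\big)\in(0,1].$$
For $0\le\lambda<1$, let $\mathcal L_\lambda=\{Z-\lambda\Delta(Z):Z\in\mathcal L\}$. This is the subspace obtained when the diagonal entries of all $A_i$ are multiplied by $1-\lambda$. It contains a positive definite matrix if and only if $\mathcal L$ contains one with $\sigma(Z)>\lambda$.

The algorithm receives $\sigma\in(0,1)$ and an integer $L\ge2$. We shall show that it succeeds under the following assumption.

**Assumption A** There is $Z^*\in\mathcal L$ with $Z^*\succ0$, $\sigma(Z^*)\ge\sigma$ and $\max_i Z^*_{ii}\le4^L\min_i Z^*_{ii}$.

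Put $\kappa=\lceil n/\sigma\rceil\ge3$. For $\kappa\le k\le\kappa+2$ define
$$K(k)=\{d\ge0:\ \operatorname{Diag}d\preceq Z\preceq k\operatorname{Diag}d\ \text{ for some }Z\in\mathcal L\}.$$
These closed convex cones increase with $k$. Since $\sigma\Delta(Z^*)\preceq Z^*\preceq n\Delta(Z^*)$, Assumption A gives
$$4^{-L}e\le d\le e\quad\text{for some } d\in K(\kappa). \tag{2}$$

### 2.2 Two results on rational data

The following known results are used only in Sect. 5.4.

**Lemma 2.1** [17] *There is an absolute constant $c$ with the following property. If a system of linear inequalities with integer coefficients of at most $l$ bits has a positive semidefinite solution in $\mathcal S^n$, then it has such a solution $Y$ with $\log\|Y\|\le l\,n^{cn^2}$.*

**Lemma 2.2** [8, Chapter 4], see also [7] *Let $\mathcal B$ be defined by a rational linear matrix inequality. Suppose that it contains the ball of radius $1/\rho$ and lies in the ball of radius $\rho$ about the origin, for a given rational $\rho$. For a rational linear function and a rational $\xi>0$, a rational point of $\mathcal B$ that maximizes the function within $\xi$ can be found in time polynomial in the bit size of these data.*

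## 3 Infeasible full NT step IPM

### 3.1 The perturbed problems

Let $\mathcal M$ be a subspace of $\mathcal S^N$. With zero right-hand side, zero cost and $\zeta=1$, the perturbed problems of [11, 23] have the constraints
$$X-\nu I\in\mathcal M^\perp,\qquad S-\nu I\in\mathcal M,\qquad X,S\succ0. \tag{3}$$
Their center satisfies $XS=\nu I$, and for $\nu=1$ it is $X=S=I$. Let $D\succ0$ be the NT scaling, defined by $D^2SD^2=X$, and put
$$V=\nu^{-1/2}D^{-1}XD^{-1}=\nu^{-1/2}DSD,\qquad \delta(V)=\|I-V\|.$$

### 3.2 Search directions

Because (3) is homogeneous, the feasibility step just multiplies $X$, $S$ and $\nu$ by $1-\theta$. We take $\theta=1/(4\sqrt N)$. One full centering step for the kernel (1) follows. It is defined by
$$D_X\in D^{-1}\mathcal M^\perp D^{-1},\qquad D_S\in D\mathcal MD,\qquad D_X+D_S=-\psi'(V)=2(I-V),$$
$$X^+=\sqrt\nu\,D(V+D_X)D,\qquad S^+=\sqrt\nu\,D^{-1}(V+D_S)D^{-1}.$$

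**Lemma 3.1** *Started from $X=S=I$ and $\nu=1$, the iterates satisfy (3). After each centering step,*
$$\operatorname{Tr}S\le2N,\qquad W\preceq\tfrac43(\operatorname{Tr}W)\,S\quad\text{for all } W\in\mathcal M\text{ with } W\succeq0. \tag{4}$$

*Proof* Suppose that $\delta(V)\le1/4$. The feasibility step multiplies $V$ by $\sqrt{1-\theta}$, so afterwards $\delta(V)\le1/4+\theta\sqrt N=1/2$.

Let $H=(D_X-D_S)/2$. Since $D_X\perp D_S$, we have $\|H\|=\delta(V)\le1/2$. Moreover $V+D_X=I+H$ and $V+D_S=I-H$. Thus $X^+,S^+\succ0$, and $X^+S^+/\nu$ is similar to $I-H^2$. It follows that $\delta(V^+)\le\|H^2\|\le1/4$, and that the new iterate satisfies
$$\tfrac34\nu S^{-1}\preceq X\preceq\nu S^{-1}.$$

From $\langle X-\nu I,S-\nu I\rangle=0$ we obtain $\operatorname{Tr}(X+S)=\langle X,S\rangle/\nu+N\nu\le2N$. For $W$ as in (4),
$$\tfrac34\nu\langle S^{-1},W\rangle\le\langle X,W\rangle=\nu\operatorname{Tr}W.$$
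So the positive semidefinite matrix $S^{-1/2}WS^{-1/2}$ has trace at most $\frac43\operatorname{Tr}W$, which gives (4). □

### 3.3 Testing a diagonal starting point

For $q\in\mathbb Z^n$ put $Q=\operatorname{Diag}2^{-q}$. Starting from $I$ in the scaled subspace $Q\mathcal LQ$ corresponds to starting from $\operatorname{Diag}4^q$ in $\mathcal L$. Let $\gamma=1/(16\kappa n^2)$.

**Definition 3.1** Let $\kappa\le k\le\kappa+2$ and $0<\nu\le1/2$. A *$(q,k,\nu)$-cover* is a pair $(\hat Z,\hat d)$ with $\hat Z\in Q\mathcal LQ$ such that
$$0\le\hat d\le e,\qquad \operatorname{Diag}\hat d-\nu I\preceq\hat Z\preceq k\operatorname{Diag}\hat d, \tag{5}$$
$$\hat d\ge\gamma\,4^{-q}d\quad\text{for all } d\in K(k)\text{ with } d\le4^q. \tag{6}$$

**Lemma 3.2** *A $(q,k,\nu)$-cover can be computed in $O(\sqrt n\log(1/\nu))$ full NT steps.*

*Proof* Let $\mathcal M\subseteq\mathcal S^{3n}$ consist of the block diagonal matrices
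$$W(Z,d)=\operatorname{diag}(Z-\operatorname{Diag}d,\ k\operatorname{Diag}d-Z,\ \operatorname{Diag}d),\qquad Z\in Q\mathcal LQ,\ d\in\mathbb R^n.$$
Run the method of Sect. 3.2 until its parameter is some $\nu'\le\nu$. Write $S=W(Z,d)+\nu'I$, and put $\hat Z=Z/(6n)$ and $\hat d=(d+\nu'e)/(6n)$. Then (5) follows from $S\succ0$, $\operatorname{Tr}S\le6n$ and $k\ge1$.

Let $d^\circ\in K(k)$ with $d^\circ\le4^q$. There is $Z^\circ\in Q\mathcal LQ$ with $W(Z^\circ,4^{-q}d^\circ)\succeq0$, and this matrix has trace at most $kn\le2\kappa n$. The third block of (4) gives $4^{-q}d^\circ\le\frac83\kappa n\cdot6n\,\hat d$, which is (6). □

Let $J$ be the least power of two with $J\ge nL$, and set
$$\tau=\frac{4^{-8}\gamma}{n},\qquad \ell=\Big\lceil\log_4\frac{4^{10}}{\tau}\Big\rceil,\qquad \nu_0=\frac{4^{-\ell}}{4\kappa nJ^2},\qquad \nu_1=\frac{4^{-72n\ell-1}\gamma}{2n}. \tag{7}$$
Note that $\ell=O(\log(n/\sigma))$. A *test at $q$ with parameter $k$* computes a $(q,k,\nu_0)$-cover and returns the set
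$$U=\{i:\ \hat d_i\ge\tau\}.$$

### 3.4 The algorithm

The algorithm is given in Fig. 1. A test tells us which entries of the starting point may be decreased by a constant factor. The recursive procedure Label gives the same advice for a factor $4^R$, where $R$ is a power of 8. Its arguments $\alpha$ and $\beta$ are positive weight vectors. Every test made within Locate$(k)$ uses the parameter $k$.

---

**Label**$(p,R,\alpha,\beta)$

1. If $\alpha_i\beta_i>1$ for all $i$, return $\{i:\alpha_i\le1\}$.
2. If $R\le8$, return the result of a test at $p$.
3. Set $r=R/64$ and $q=p$.
4. (Upward pass.) Compute $U=\mathrm{Label}(q,r,\frac43\alpha,\beta)$. Add $r$ to each $q_i$ with $i\in U$ and $q_i<p_i+3R$. Repeat until $q$ does not change.
5. (Downward pass.) Compute $U=\mathrm{Label}(q,r,\alpha,\frac43\beta)$. Subtract $r$ from each $q_i$ with $i\notin U$ and $q_i>p_i-3R$. Repeat until $q$ does not change.
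6. Compute $U_1=\mathrm{Label}(q,8r,\alpha,\beta)$.
7. Set $(\alpha'_i,\beta'_i)=(\frac12\alpha_i,\frac52\beta_i)$ for $i\in U_1$, and $(\alpha'_i,\beta'_i)=(\frac52\alpha_i,\frac12\beta_i)$ for $i\notin U_1$. Compute $U_2=\mathrm{Label}(p,R,\alpha',\beta')$.
8. Return $\{i:q_i>p_i+R\}\cup\{i\in U_2:q_i\ge p_i-R\}$.

**Locate**$(k)$

1. Set $p=0$.
2. For each power $R$ of 8 with $\ell\le R\le L$, in decreasing order, do the following 63 times: compute $U=\mathrm{Label}(p,R,e/n,e/n)$ and subtract $R$ from each $p_i$ with $i\notin U$.
3. Return $p$.

**Main**

Write $k_j=\kappa+j/J$ and $p^j=\mathrm{Locate}(k_j)$. Each $p^j$ is computed when it is first needed.

1. Set $a=0$ and $b=J$.
2. While $b-a>1$, put $c=(a+b)/2$. If $e^T(p^c-p^a)\le c-a$, set $b=c$; otherwise set $a=c$.
3. Compute a $(p^b,k_b,\nu_1)$-cover $(\hat Z,\hat d)$. If $\hat d\ge2\nu_1e$, return $Q^{-1}\hat ZQ^{-1}$, where $Q=\operatorname{Diag}2^{-p^b}$. Otherwise report failure.

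**Fig. 1** The algorithm

---

## 4 The properties of the test

In this section Assumption A holds. Define $w(k)\in\mathbb R^n$ by
$$4^{w_i(k)}=\max\{d_i:\ d\in K(k),\ d\le e\}.$$
Coordinatewise maxima of this kind also underlie the max central path of [1]. The vector $w(k)$ is nondecreasing in $k$, and $-Le\le w(k)\le0$ by (2). Averaging the $n$ maximizers gives a vector $\bar d(k)\in K(k)$ with
$$4^{w(k)}/n\le\bar d(k)\le4^{w(k)}. \tag{8}$$

The first lemma shows that a test selects the coordinates in which $q$ is lowest relative to $w(k)$. This holds however far $q$ is from $w(k)$.

**Lemma 4.1** *If a test at $q$ with parameter $k$ returns $U$, then $T_8(w(k)-q)\subseteq U$.*

*Proof* Let $M=\max(w(k)-q)$. The vector $d=4^{-M}\bar d(k)$ lies in $K(k)$ and satisfies $d\le4^q$. For $i\in T_8(w(k)-q)$, (6) and (8) give $\hat d_i\ge\gamma4^{-8}/n=\tau$. □

The converse is harder. A cover satisfies the constraints only approximately, so adding it to a solution increases $k$ slightly, and $w(k)$ may be very sensitive to $k$. We therefore work at a value where it is not. Call $k'\in[\kappa,\kappa+2-J^{-2}]$ *stable* if
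$$w(k'+J^{-2})\le w(k')+e .$$

**Lemma 4.2** *For each $k\in[\kappa,\kappa+1]$ there is a stable $k'\in[k,k+1/J]$.*

*Proof* Divide $[k,k+1/J]$ into $J$ intervals of length $J^{-2}$. The function $e^Tw(\cdot)$ increases by at most $nL\le J$ in total, hence by at most 1 on one of these intervals. Since every component of $w$ is nondecreasing, the left endpoint of that interval is stable. □

**Lemma 4.3** *Let $k'\ge k$ be stable and put $w=w(k')$. Suppose that $\max(q-w)\ge\max q+\ell$. If a test at $q$ with parameter $k$ returns $U$, then $T_8(q-w)\cap U=\emptyset$.*

*Proof* Put $M=\max(q-w)$, $u=4^{q-Me}$ and $\bar d=\bar d(k')$. By (8) and the hypothesis,
$$u\le4^w\le n\bar d,\qquad u\le4^{-\ell}e. \tag{9}$$
Choose $\bar Z\in\mathcal L$ with $\operatorname{Diag}\bar d\preceq\bar Z\preceq k'\operatorname{Diag}\bar d$, and let $(\hat Z,\hat d)$ be the cover used by the test. Define
$$Z=\bar Z+4^{\ell-M}Q^{-1}\hat ZQ^{-1}\in\mathcal L,\qquad d=\bar d+4^\ell u\hat d .$$
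Then $d\le2e$. With $\eta=4^\ell n\nu_0=1/(4\kappa J^2)$, (5) and (9) yield
$$(1-\eta)\operatorname{Diag}d\ \preceq\ \operatorname{Diag}(d-4^\ell\nu_0u)\ \preceq\ Z\ \preceq\ k'\operatorname{Diag}d .$$
Since $k'/(1-\eta)\le k'+4\kappa\eta=k'+J^{-2}$, we have $d/2\in K(k'+J^{-2})$.

Suppose that $i\in T_8(q-w)\cap U$. Then $u_i\ge4^{w_i-8}$ and $\hat d_i\ge\tau$, so
$$d_i/2\ \ge\ \tfrac12\,4^\ell\tau\,4^{w_i-8}\ \ge\ 8\cdot4^{w_i}.$$
Hence $w_i(k'+J^{-2})>w_i+1$, which contradicts stability. □

## 5 Analysis of the algorithm

### 5.1 Analysis of the procedure Label

**Lemma 5.1** *Let $p\in\mathbb Z^n$ and $R=8^h$, and let $t\ge0$ be an integer with $(5/4)^t\alpha_i\beta_i>1$ for all $i$. Then $\mathrm{Label}(p,R,\alpha,\beta)$ terminates, and its recursion tree has at most $(579n(h+1))^t$ leaves. All its tests are made at integer points $q$ with $\|q-p\|_\infty\le4R$.*

*Proof* We use induction on $h+t$. If $t=0$ or $h\le1$, the call is a leaf.

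Otherwise, the upward pass moves each coordinate at most 192 times and the downward pass at most 384 times. Steps 4, 5 and 7 therefore make at most $576n+3\le579n$ calls. In each of them every product $\alpha_i\beta_i$ is multiplied by at least $5/4$, so $t$ can be replaced by $t-1$. Step 6 makes one call, with $h-1$ in place of $h$. The number of leaves is thus at most
$$(579n)^t(h+1)^{t-1}+(579nh)^t\le(579n(h+1))^t .$$
The calls in Steps 4–6 have centers within $3R$ of $p$ and radii at most $R/8$, while Step 7 keeps the center and the radius. This gives the last assertion. □

Fix one execution of Label. Call $v\in\mathbb R^n$ a *lower vector* if each test in this execution, made at $q$ with result $U$, satisfies $T_8(v-q)\subseteq U$. Call $w\in\mathbb R^n$ an *upper vector* if each such test satisfies $T_8(q-w)\cap U=\emptyset$. Both properties pass to the recursive calls.

**Lemma 5.2** *Let $U^*$ be the output of $\mathrm{Label}(p,R,\alpha,\beta)$.*

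(i) *If $v$ is a lower vector and $\alpha(T_{8R}(v-p))\le1$, then $T_R(v-p)\subseteq U^*$.*

(ii) *If $w$ is an upper vector and $\beta(T_{8R}(p-w))\le1$, then $T_R(p-w)\cap U^*=\emptyset$.*

*Proof* We use induction on the recursion tree. Neither part requires the hypothesis of the other.

Suppose that the call ends in Step 1. In (i), each $i\in T_R(v-p)$ has $\alpha_i\le1$. In (ii), each $i\in T_R(p-w)$ has $\beta_i\le1$, and therefore $\alpha_i>1$. If the call ends in Step 2, both parts follow from $R\le8$.

In the remaining case we always have $\|q-p\|_\infty\le3R$, so
$$T_R(v-q)\subseteq T_{8R}(v-p),\qquad T_R(q-w)\subseteq T_{8R}(p-w). \tag{10}$$
Recall that $R=64r$. Under the hypothesis of (i), the induction hypothesis (i) therefore applies to every call in Steps 5 and 6. Under the hypothesis of (ii), the induction hypothesis (ii) applies to every call in Steps 4 and 6.

(i) Put $M=\max(v-p)$. The upward pass does not increase $\max(v-q)$. The downward pass lowers only coordinates outside $T_r(v-q)$, each by $r$. So it leaves $\max(v-q)$ unchanged and can only enlarge $T_{8r}(v-q)$. For the final $q$ and every $i\in T_R(v-p)$,
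$$q_i-p_i\ \ge\ M-R-\max(v-q)\ \ge\ -R. \tag{11}$$

Suppose first that $\alpha(T_{8r}(v-q))\le3/4$ at the end of the upward pass. By induction, the output of the last call of that pass contains $T_r(v-q)$. No coordinate moved after this call, so $q_i=p_i+3R$ on $T_r(v-q)$. Hence $\max(v-q)\le M-3R$. Now (11) gives $q_i-p_i\ge2R$ on $T_R(v-p)$, and these indices belong to $U^*$.

Otherwise $\alpha(T_{8r}(v-q))>3/4$ at the end of the upward pass, and hence also for the final $q$. This set lies in $U_1$ by induction, and in $T_{8R}(v-p)$ by (10). Therefore
$$\alpha'(T_{8R}(v-p))\le\tfrac52-2\cdot\tfrac34=1.$$
By induction $T_R(v-p)\subseteq U_2$. Together with (11), this proves (i).

(ii) Put $M=\max(p-w)$. The upward pass raises only coordinates outside $T_r(q-w)$, so it leaves $\max(q-w)$ unchanged. The downward pass does not increase this maximum. For the final $q$ and every $i\in T_R(p-w)$,
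$$q_i-p_i\ \le\ \max(q-w)-M+R\ \le\ R. \tag{12}$$

Suppose that $\beta(T_{8r}(q-w))\le3/4$ for the final $q$. Then the output of the last call in Step 5 avoids $T_r(q-w)$, so $q_i=p_i-3R$ on this set. Hence $\max(q-w)\le M-3R$, and (12) gives $q_i-p_i\le-2R$ on $T_R(p-w)$. These indices are not in $U^*$.

Otherwise $T_{8r}(q-w)$ is a subset of $T_{8R}(p-w)\setminus U_1$ of $\beta$-weight greater than $3/4$. As above, $\beta'(T_{8R}(p-w))\le1$, so $T_R(p-w)\cap U_2=\emptyset$. Together with (12), this proves (ii). □

### 5.2 Analysis of the procedure Locate

**Lemma 5.3** *Suppose that Assumption A holds and $k\in[\kappa,\kappa+1]$. Then the output $p$ of $\mathrm{Locate}(k)$ satisfies $p\le0$ and*
$$w(k)\le p\le w(k+1/J)+72\ell e .$$

*Proof* The vector $p$ starts at zero and never increases. Put $v=w(k)$ and $w=w(k')$, with $k'$ from Lemma 4.2. Locate calls Label with weights of total 1, so the weight conditions of Lemma 5.2 hold.

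By Lemma 4.1, $v$ is a lower vector for every call. Suppose that $v\le p$ before a call. If $p_i$ is then decreased, Lemma 5.2(i) gives $v_i-p_i<\max(v-p)-R\le-R$. So $v\le p$ is preserved.

Next suppose that $\max(p-w)\ge9R$ before a call. By Lemma 5.1, each tested point $q$ satisfies $\max q\le4R$ and $\max(q-w)\ge5R$. Since $R\ge\ell$, Lemma 4.3 shows that $w$ is an upper vector. By Lemma 5.2(ii), all coordinates in $T_R(p-w)$ are decreased, and $\max(p-w)$ drops by $R$.

Consequently, if $\max(p-w)\le72R$ before the 63 calls with radius $R$, then $\max(p-w)\le9R=72(R/8)$ after them. Initially $\max(p-w)\le L$, which is less than 8 times the first radius. The last radius is less than $8\ell$, so finally $\max(p-w)\le72\ell$. If no radius is used, then $L<8\ell$ and the same bound holds. Since $w\le w(k+1/J)$, the lemma follows. □

### 5.3 Complexity analysis

**Theorem 5.1** *For every subspace $\mathcal L\subseteq\mathcal S^n$, every $\sigma\in(0,1)$ and every integer $L\ge2$, the algorithm computes $(n\log L)^{O(\log n)}$ covers and performs at most*
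$$(n\log L)^{O(\log n)}\,\log\frac2\sigma$$
*full NT steps, on matrices of order $3n$. Any matrix that it returns is a positive definite element of $\mathcal L$. Under Assumption A it does not report failure.*

*Proof* Main calls Locate $O(\log(nL))$ times, and Locate calls Label $O(\log L)$ times. Lemma 5.1 applies to these calls with $h=O(\log L)$ and $t=\lfloor7\log n\rfloor+1$. This bounds the number of covers. By Lemma 3.2 and (7), a test takes $O(\sqrt n\log(nL/\sigma))$ steps, and the last cover takes $O(n^{3/2}\log(n/\sigma))$ steps. This gives the step bound.

If a matrix is returned, then $\hat Z\succeq\nu_1I$ by (5). So $Q^{-1}\hat ZQ^{-1}\in\mathcal L$ is positive definite.

Now let Assumption A hold. By Lemma 5.3, $e^Tp^j\in[-nL,0]$ for every $j$. Hence $e^T(p^b-p^a)\le b-a$ at the start, and the bisection preserves this inequality. At the end $k_b=k_a+1/J$, and Lemma 5.3 gives
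$$p^b\ge w(k_b),\qquad e^Tp^b\le e^Tp^a+1\le e^Tw(k_b)+72n\ell+1 .$$
Thus $0\le p^b-w(k_b)\le(72n\ell+1)e$. Applying (6) to $\bar d(k_b)$ and using (8), we obtain
$$\hat d\ge\frac{4^{-72n\ell-1}\gamma}{n}\,e=2\nu_1e .$$
The algorithm therefore returns a matrix. □

### 5.4 Bit complexity

The entries of a solution may have exponentially many digits. We call a number *succinct* if it is given as a sum $\sum_j c_j2^{t_j}$ of polynomially many terms, where the rationals $c_j$ and the integers $t_j$ have polynomial bit size.

**Theorem 5.2** *Let rational matrices $A_1,\dots,A_m\in\mathcal S^n$ and a rational $\sigma\in(0,1)$ have total bit size $s$. A deterministic algorithm using $s^{O(\log n)}$ bit operations does one of the following.*

(i) *It returns a vector $y$ with succinct entries such that $\sum_i y_iA_i\succ0$.*

(ii) *It correctly reports that no positive definite $Z\in\mathcal L$ has $\sigma(Z)\ge\sigma$. In particular, $\sum_i y_i(A_i-\sigma\Delta(A_i))\succ0$ has no solution.*

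*Proof* We first choose $L$. The substitution $Y=Z-\sigma\Delta(Z)$ shows that a solution with relative margin at least $\sigma$ exists if and only if the system
$$Y\in\mathcal L_\sigma,\qquad Y\succeq0,\qquad Y_{ii}\ge1\quad(i=1,\dots,n)$$
is feasible. This system has integer data of polynomial size, and the diagonals of $Y$ and $Z$ are proportional. By Lemma 2.1 we can fix $L=2^{s^{O(1)}}$ such that Assumption A holds whenever such a solution exists.

Run the algorithm with this $L$, and report (ii) if it fails. Every point $q$ that occurs has $\|q\|_\infty=O(L)$. Hence these points, the weights and the numbers in (7) have polynomial bit size. The correctness proof used only (5) and (6). By Theorem 5.1, it remains to compute a $(q,k,\nu)$-cover in polynomial time, without writing out $Q$.

Order the positions $(i,j)$, $i\le j$, by increasing $q_i+q_j$. Compute the reduced echelon basis $B_1,\dots,B_{m'}$ of $\mathcal L$ in this order. If $B_l$ has its pivot at $(i,j)$, put
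$$t_l=q_i+q_j,\qquad \tilde B_l=2^{t_l}QB_lQ .$$
The entries of $B_l$ before its pivot vanish. Each nonzero entry of $\tilde B_l$ is therefore the corresponding entry of $B_l$ times a power of two that is at most 1. Every matrix in $Q\mathcal LQ$ equals $\sum_l z_l\tilde B_l$, where the $z_l$ are its entries at the pivots.

Let $\xi=\nu/2$. By rounding, we compute in polynomial time rational symmetric matrices $B'_l$ with $\|\sum_l z_l(\tilde B_l-B'_l)\|\le\xi$ whenever $\|z\|_\infty\le k$. Let $\mathcal B$ be the set of pairs $(z,d)$ with
$$\|z\|_\infty\le k,\qquad -\xi e\le d\le e,\qquad \operatorname{Diag}d-\xi I\preceq\sum_l z_lB'_l\preceq k\operatorname{Diag}d+\xi I .$$
Every constraint has slack at least $\xi$ at the origin, so Lemma 2.2 applies with $\rho$ of polynomial bit size. For each $i$, maximize $d_i$ over $\mathcal B$ within $\xi$. Let $(z,d)$ be the average of the $n$ resulting points, and put
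$$\hat Z=\tfrac12\sum_l z_l\tilde B_l,\qquad \hat d=\tfrac12d+\xi e .$$
The constraints of $\mathcal B$ and the rounding bound give (5).

If $d^\circ\in K(k)$ and $d^\circ\le4^q$, then $(z^\circ,4^{-q}d^\circ)\in\mathcal B$ for some $z^\circ$. Hence $d\ge4^{-q}d^\circ/n-\xi e$ and $\hat d\ge4^{-q}d^\circ/(2n)$, which implies (6).

Finally, the returned matrix is $\frac12\sum_l z_l2^{t_l}B_l$. Expressing each $B_l$ in terms of the $A_i$ gives $y$ in succinct form. □

Theorem 5.2 applies to both problems of an SDO pair. In the next corollary the linear equations and the objective level are not relaxed.

**Corollary 5.1** *Let rational data $A_i,C\in\mathcal S^n$, $b\in\mathbb R^m$, $z_0\in\mathbb R$ and $\sigma\in(0,1)$ have total bit size $s$. Consider the systems*
$$\langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad \langle C,X\rangle<z_0,\quad X\succ0,$$
$$S=C-\sum_i y_iA_i\succ0,\quad b^Ty>z_0 .$$
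*For each of them, $s^{O(\log n)}$ bit operations suffice to find a solution whose entries are ratios of succinct numbers, or to conclude that no solution has $\sigma(X)\ge\sigma$, respectively $\sigma(S)\ge\sigma$.*

*Proof* Apply Theorem 5.2 to the subspaces
$$\{\operatorname{diag}(X,\ t,\ tz_0-\langle C,X\rangle):\ \langle A_i,X\rangle=tb_i\ \text{ for all } i\},$$
$$\Big\{\operatorname{diag}\Big(tC-\sum_i y_iA_i,\ t,\ b^Ty-tz_0\Big):\ y\in\mathbb R^m,\ t\in\mathbb R\Big\},$$
and divide by $t$. Appending positive scalar blocks does not change the relative margin. □

Let $\sigma^*$ be the supremum of $\sigma(Z)$ over the positive definite $Z\in\mathcal L$, with $\sigma^*=0$ if there are none. Computing $\sigma^*$ is a scale-invariant counterpart of the eigenvalue problem in [23, Sect. 6].

**Corollary 5.2** *Let the rational matrices $A_i$ have total bit size $s$, and let $\varepsilon=2^{-g}$ for an integer $g\ge1$. Each of the following can be done in $(s+g)^{O(\log n)}$ bit operations.*

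(i) *Compute $\sigma^*$ with absolute error at most $\varepsilon$.*

(ii) *For $\lambda$ drawn uniformly from $\{0,\varepsilon,\dots,1-\varepsilon\}$, decide whether $\mathcal L_\lambda$ contains a positive definite matrix, with error probability at most $\varepsilon$.*

*Proof* Apply Theorem 5.2 to $\mathcal L_\lambda$ with $\sigma=\varepsilon$. Outcome (i) of that theorem implies $\sigma^*>\lambda$. If $\sigma(Z)>\lambda$, then $Z-\lambda\Delta(Z)$ has relative margin $(\sigma(Z)-\lambda)/(1-\lambda)$. So outcome (ii) implies $\sigma^*\le\lambda+\varepsilon$.

Bisection on the grid now confines $\sigma^*$ to an interval of length $2\varepsilon$, which proves (i). For (ii), answer yes exactly when a solution is returned. This answer is wrong only if $\lambda<\sigma^*\le\lambda+\varepsilon$, which holds for at most one grid point. □

## 6 An example

We compare the bounds on a version of Khachiyan's example, discussed in [15]:
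$$x_1>1,\qquad \begin{pmatrix}x_{i+1}&2x_i\\2x_i&1\end{pmatrix}\succ0,\quad i=1,\dots,r .$$
The order is $n=2r+1$. Since $4x_{i+1}>(4x_i)^2$, every solution has $x_{r+1}>4^{2^r-1}$. A starting point $\zeta I$ that dominates a solution thus has $\log\zeta\ge2^r$, and the bounds in [11, 23] are exponential in $n$.

The solution $x_1=2$, $x_{i+1}=16x_i^2$ has relative margin $1/2$. After homogenization, Assumption A holds with $\sigma=1/2$ and $L=3\cdot2^r$, and Theorem 5.1 gives $n^{O(\log n)}$ full NT steps. This system is easy to solve by hand, but the algorithm makes no use of its special structure.

## 7 Concluding remarks

We have shown that a strictly feasible point can be found in quasi-polynomial time whenever some solution has a relative margin that is at most exponentially small, however large that solution is. Infeasible starts are essential here, because they allow an arbitrary diagonal scaling to be tested at a cost that does not depend on the scaling.

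The result does not decide exact semidefinite feasibility. The relative margin depends on the basis and may itself be doubly exponentially small. Our bound is then exponential, since the algorithm searches over diagonal scalings and not over eigenvectors. The bound is also of theoretical interest only: for moderate $L$, the usual methods [9, 23] are far cheaper. Two questions remain: whether the exponent $O(\log n)$ can be replaced by a constant, and whether the search can be extended to all congruences in the arithmetic model.

## References

1. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. In: Proc. FOCS (2022)
2. Allamigeon, X., Gaubert, S., Skomra, M.: Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. J. Symb. Comput. **85** (2018)
3. Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.: Deciding parity games in quasipolynomial time. In: Proc. STOC (2017)
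4. Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. Math. Program. **153** (2015)
5. Dadush, D., Huiberts, S., Natura, B., Végh, L.A.: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In: Proc. STOC (2020)
6. Darvay, Zs.: New interior-point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
7. De Klerk, E., Vallentin, F.: On the Turing model complexity of interior point methods for semidefinite programming. SIAM J. Optim. **26** (2016)
8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
9. Kheirfam, B.: Simplified infeasible interior-point algorithm for SDO using full Nesterov–Todd step. Numer. Algorithms **59**(4), 589–606 (2012)
10. Lourenço, B.F., Kitahara, T., Muramatsu, M., Tsuchiya, T.: An extension of Chubanov's algorithm to symmetric cones. Math. Program. **173** (2019)
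11. Mansouri, H., Roos, C.: A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. Numer. Algorithms **52**, 225–255 (2009)
12. O'Donnell, R.: SOS is not obviously automatizable, even approximately. In: Proc. ITCS (2017)
13. OpenAI: Deterministic quasi-polynomial-time mean-payoff games. Preprint (2026). Cited from memory; bibliographic details unverified
14. Parys, P.: Parity games: Zielonka's algorithm in quasi-polynomial time. In: Proc. MFCS (2019)
15. Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? SIAM J. Optim. **34** (2024)
16. Peña, J., Soheili, N.: Solving conic systems via projection and rescaling. Math. Program. **166** (2017)
17. Porkolab, L., Khachiyan, L.: On the complexity of semidefinite programs. J. Glob. Optim. **10**, 351–365 (1997)
18. Renegar, J.: Linear programming, complexity theory and elementary functional analysis. Math. Program. **70** (1995)
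19. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
20. Tarasov, S.P., Vyalyi, M.N.: Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. **156** (2008)
21. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74** (1996)
22. Wang, G.Q., Bai, Y.Q.: A new primal-dual path-following interior-point algorithm for semidefinite optimization. J. Math. Anal. Appl. **353**(1), 339–349 (2009)
23. Wang, W., Liu, H., Bi, H.: Simplified full Nesterov–Todd step infeasible interior-point algorithm for semidefinite optimization based on a kernel function. J. Appl. Math. Comput. (2019)
24. Semidefinite programming is almost always polynomial time. arXiv:2612.27844 (2026)
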